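# The Complexity of Minimal Founded Semantics for Every Dependency Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal founded semantics, due to Furfaro, Greco and Greco, assigns models to many disjunctive programs which have no stable model. We ask what the dependency graph of a program determines about the cost of these models. Given a finite graph $G$ of positive, negative and disjunctive dependencies, including those of constraints, we consider the finite ground programs whose dependency graph maps homomorphically to $G$. We prove that computing one minimal founded model of such a program takes polynomial time if $G$ avoids six explicit configurations, and is NP-hard otherwise. We give similar dichotomies for model existence and model checking, and we characterize the graphs which guarantee that minimal founded and stable models coincide. One of the hard configurations needs no head cycle, no odd cycle and no constraint. Unless P = NP, this refutes a conjecture of Furfaro, Greco and Greco for the syntactic class they proposed.

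## 1 Introduction

Under stable model semantics (Gelfond and Lifschitz 1991), much can be learned about a program from its dependency graph. A finite normal program without cycles through an odd number of negations has a stable model (Dung 1992; Fages 1994), and this is the best possible structural guarantee (Papadimitriou and Yannakakis 1997). For disjunctive programs, the absence of head cycles brings reasoning down to the first level of the polynomial hierarchy (Ben-Eliyahu and Dechter 1994). A minimal model of a positive program without constraints can be found in polynomial time if the program is head-cycle-free (Ben-Eliyahu-Zohary and Palopoli 1997) or, more generally, head-elementary-set-free (Angiulli et al. 2014). Truszczyński (2011) gave a complete classification of a different kind, based on the numbers of literals in rules.

Several semantics read disjunction more liberally than stable models do. They include the possible model semantics (Sakama and Inoue 1994), the determining inference semantics (Shen and Eiter 2019) and the *minimal founded semantics* of Furfaro, Greco and Greco (2004). The last of these selects the minimal models whose atoms can be derived when head disjunctions are read as conjunctions.

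Furfaro et al. conjectured that, under a restriction on constraints, head-cycle-free programs remain easy: one model can be computed in polynomial time and brave reasoning is in NP. The syntactic class they proposed consists of the head-cycle-free programs without odd cycles. They also asked for tractable fragments and for conditions under which their semantics agrees with stable models. To our knowledge, the exact boundary has not been considered. *Which dependency graphs make minimal founded models easy to compute?*

### Motivating examples

The boundary differs from that of stable models.

**Example 1.** Consider programs made of rules $a\vee b\leftarrow$ and constraints $\leftarrow\neg a$, as in the name server example of Furfaro et al. Deciding whether such a program has a stable model is NP-complete (Truszczyński 2011, Lemma 4). A minimal founded model exists iff the set of all head atoms is a model, and one is found by deleting atoms from this set greedily. □

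**Example 2.** With indices modulo 4, consider the program
$$s_0\vee s_2\leftarrow\qquad s_1\vee s_3\leftarrow\qquad s_{i+1}\leftarrow\neg s_i\quad(0\le i\le 3).$$
Its minimal models are the four sets of three atoms. All are founded and none is stable. □

**Example 3.** Let $\varphi$ be a 3CNF formula, and write $\bar\ell$ for the complement of a literal $\ell$. Keep the two disjunctions of Example 2 and replace each rule $s_{i+1}\leftarrow\neg s_i$ by
$$
\begin{array}{ll}
w_i\leftarrow s_i & \\
{[\ell]_i}\leftarrow w_i & \text{for each literal }\ell,\\
w_i\leftarrow[\bar\ell_1]_i,[\bar\ell_2]_i,[\bar\ell_3]_i & \text{for each clause }\ell_1\vee\ell_2\vee\ell_3,\\
s_{i+1}\leftarrow\neg[z]_i,\neg[\bar z]_i & \text{for each variable }z.
\end{array}
$$
This program has no head cycle, no odd cycle and no constraint, and it has a minimal founded model. We shall see that every such model reveals whether $\varphi$ is satisfiable. □

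### Contributions

We define eight configurations C1–C8 of a dependency graph, each recognizable in polynomial time. For every finite graph $G$, we prove the following about the finite ground programs whose dependency graph maps homomorphically to $G$.

| Question | Configurations | $G$ contains none | $G$ contains one |
|---|---|---|---|
| Computing one minimal founded model | C1–C6 | polynomial time | NP-hard |
| Existence of such a model | C1–C3 | in P | NP-complete |
| Model checking | C4, C7 | in P | coNP-complete |
| Brave reasoning | C4, C7 | in NP | $\Sigma_2^P$-complete |
| Are all minimal founded models stable? | C8 | always | not always |

The first row is the main result. Its algorithm handles constraints and unstratified negation, and it covers graphs for which checking a given model is coNP-complete. The complexity bounds also hold for the data complexity of disjunctive datalog, in the sense of Corollary 3. The first and fourth rows show that both parts of the conjecture fail on the proposed syntactic class, unless P = NP and NP = $\Sigma_2^P$, respectively.

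Our algorithm builds on signings (Kunen 1989) and on iterations for signed disjunctive programs (Turner 1994; Khamsi and Misane 1997). Several of our reductions use the saturation technique of Eiter and Gottlob (1995).

### Organization of the paper

Section 2 recalls the semantics. Section 3 defines the configurations and compares minimal founded and stable models. Section 4 gives the algorithms, and Section 5 gives the matching lower bounds. Section 6 concludes.

## 2 Preliminaries

Programs are finite and ground unless stated otherwise. A rule $r$ has a set $H(r)$ of head atoms, a set $B^+(r)$ of positive body atoms and a set $B^-(r)$ of negated body atoms. It is a *denial*, or constraint, if $H(r)=\emptyset$. A set $M$ of atoms satisfies $r$ if $B^+(r)\not\subseteq M$ or $M$ meets $H(r)\cup B^-(r)$. A program is *normal* if every head has at most one atom, and *positive* if it has no negation. For a set $U$ of atoms, $P_U$ consists of the rules of $P$ all of whose atoms lie in $U$.

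The reduct $P/M$ consists of the rules $H(r)\leftarrow B^+(r)$ with $r\in P$ and $B^-(r)\cap M=\emptyset$. The set $M$ is a *stable model* if it is a minimal model of $P/M$.

**Definition 1** (Furfaro et al. 2004). Let $\Gamma_P(M)$ be the least set which includes the whole head of a rule of $P/M$ whenever it includes its body. A model $M$ of $P$ is *founded* if $M\subseteq\Gamma_P(M)$. It is *minimal founded* if it is also a minimal model of $P$. □

We write $\mathcal{SM}(P)$ and $\mathcal{MF}(P)$ for the sets of stable and minimal founded models. Furfaro et al. proved that $\mathcal{SM}(P)\subseteq\mathcal{MF}(P)$, and that every minimal model of a positive program is founded. For normal $P$, every model $M$ includes $\Gamma_P(M)$, so founded models are stable.

**Fact 1.** A model contained in a founded model is founded. Hence $\mathcal{MF}(P)$ is the set of minimal elements among the founded models of $P$.

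**Proof.** The operator $\Gamma_P$ is antitone. If $N\subseteq M\subseteq\Gamma_P(M)$, then $N\subseteq\Gamma_P(N)$. □

We study four problems.

- *Existence*: decide whether $\mathcal{MF}(P)\neq\emptyset$.
- *Search*: output a member of $\mathcal{MF}(P)$, or report that there is none.
- *Checking*: decide whether a given set belongs to $\mathcal{MF}(P)$.
- *Brave reasoning*: decide whether a given atom belongs to some member of $\mathcal{MF}(P)$.

Founded models are recognizable in polynomial time. Thus Existence is in NP by Fact 1, Checking is in coNP, and Brave reasoning is in $\Sigma_2^P$. We call Search NP-hard if satisfiability can be decided in polynomial time with one call to any procedure solving it.

A program is *head-cycle-free* if no two distinct atoms of one head are mutually reachable along the edges from positive body atoms to head atoms. A minimal model of a positive head-cycle-free program without denials can be computed in polynomial time (Ben-Eliyahu-Zohary and Palopoli 1997). We use this result in the following form; compare the steady sets of Angiulli et al. (2014).

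**Lemma 1.** Let $M$ be a model of $P$, and let $Z$ be contained in every model $N\subseteq M$ of $P$. Let $P[M,Z]$ consist of the positive rules
$$(H(r)\cup B^-(r))\cap M\ \leftarrow\ B^+(r)\setminus Z$$
for those $r\in P$ with $B^+(r)\subseteq M$ and $(H(r)\cup B^-(r))\cap Z=\emptyset$. If $P[M,Z]$ is head-cycle-free, then a minimal model of $P$ contained in $M$ can be computed from $P,M,Z$ in polynomial time.

**Proof.** The heads are nonempty because $M$ is a model. The models of $P$ contained in $M$ are exactly the sets $Z\cup N'$, where $N'\subseteq M\setminus Z$ is a model of $P[M,Z]$. □

## 3 Dependency Graphs

In this section we define the classes of programs to be classified.

**Definition 2.** A *dependency graph* is a finite graph with directed *positive* edges, directed *negative* edges and undirected *$\vee$-edges*. Loops are allowed. A distinguished vertex $\bot$ has no outgoing edge and no $\vee$-edge.

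The graph $G(P)$ of a program has its atoms and $\bot$ as vertices. Each rule $r$ contributes positive edges from $B^+(r)$ and negative edges from $B^-(r)$ to every atom of $H(r)$, or to $\bot$ if $r$ is a denial. It also contributes a $\vee$-edge between any two distinct atoms of $H(r)$.

A *$G$-program* is a program $P$ in which every atom is assigned a vertex of $G$ other than $\bot$, called its *sort*. The assignment, extended by $\bot\mapsto\bot$, must map each edge of $G(P)$ to an edge of $G$ of the same kind. □

Sorts play the role of predicate symbols.

Walks use directed edges only and may have length zero. A *cycle* is a closed walk of nonzero length. A walk is *even* or *odd* according to its number of negative edges, and *positive* if it has none. A set of atoms is *closed* if it contains the predecessors of its members. If $U$ is closed, then $\Gamma_P(M)\cap U$ depends only on $M\cap U$.

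**Definition 3.** A vertex $v\ne\bot$ is

- *loose* if a positive walk leads to $v$ from an endpoint of a $\vee$-edge;
- *undetermined* if a walk leads to $v$ from an endpoint of a $\vee$-edge or from a cycle containing a negative edge, and *determined* otherwise;
- *lowered* if it has an even walk to $\bot$;
- *raised* if it has an odd walk to $\bot$ whose first edge is negative.

We write $u\Rightarrow v$ if some walk from $u$ to $v$ consists of a positive walk ending on a positive cycle, then one negative edge, then an even walk. There is a *turn* from $b$ to $c$ if some vertex, possibly $\bot$, receives a positive edge from $b$ and a negative edge from $c$. □

Intuitively, denials push lowered atoms towards falsity and raised atoms towards truth. A turn records that the rule $h\leftarrow b,\neg c$ is classically the clause $h\vee c\leftarrow b$.

**Definition 4.** The *configurations* are the following. The vertices named in a configuration need not be distinct.

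- **C1.** An odd cycle.
- **C2.** A $\vee$-edge with both endpoints lowered.
- **C3.** An undetermined vertex which is both lowered and raised.
- **C4.** A head cycle, that is, a positive cycle through both endpoints of a $\vee$-edge.
- **C5.** A loose raised vertex on a positive cycle.
- **C6.** $\vee$-edges $\{d_0,d_2\}$ and $\{d_1,d_3\}$ with $d_0\Rightarrow d_1\Rightarrow d_2\Rightarrow d_3\Rightarrow d_0$.
- **C7.** A nonempty closed sequence of positive edges and turns whose vertices are all loose, and one of whose vertices has an outgoing negative edge.
- **C8.** A loose vertex with an outgoing negative edge. □

Each configuration can be detected in polynomial time by reachability computations. Each is preserved by sort assignments. Thus, if $G$ avoids a configuration, so does $G(P)$ for every $G$-program $P$.

The graphs of Examples 1 and 2 avoid C1–C7. In Example 3 we have $s_i\Rightarrow s_{i+1}$, so its graph contains C6, although it avoids C1–C5.

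The next lemma says that only loose atoms can be lost when a founded model is minimized.

**Lemma 2.** Let $U$ be closed. Every model of $P_U/M$ contains the atoms of $\Gamma_P(M)\cap U$ which are not loose. In particular, so does every model $N\subseteq M$ of $P_U$.

**Proof.** Suppose that $a\in U$ is not loose and $a\in H(r)$. Then $H(r)=\{a\}$, the rule $r$ belongs to $P_U$, and no atom of $B^+(r)$ is loose. The first claim follows by induction on the construction of $\Gamma_P(M)$. For the second, a model $N\subseteq M$ of $P_U$ satisfies $P_U/N$, which includes $P_U/M$. □

**Theorem 1.** $\mathcal{MF}(P)=\mathcal{SM}(P)$ for all $G$-programs $P$ if and only if $G$ avoids C8.

**Proof.** Suppose that $G$ avoids C8. Let $M\in\mathcal{MF}(P)$, and let $N\subseteq M$ be a model of $P/M$. No negated atom is loose, so by Lemma 2 the sets $M$ and $N$ agree on the negated atoms. Hence $N$ is a model of $P$, and $N=M$.

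Conversely, take a positive walk from an endpoint of a $\vee$-edge to a vertex with a negative edge to some $h$. It provides sorts for the program
$$t\leftarrow\qquad t\vee a_0\leftarrow\qquad a_j\leftarrow a_{j-1}\ \ (1\le j\le k)\qquad e\leftarrow\neg a_k,$$
where the last rule is a denial if $h=\bot$. The model $\{t,a_k\}$ is minimal founded. It is not stable, since $\{t\}$ satisfies the reduct. □

## 4 Computing Minimal Founded Models

The algorithm treats first the determined atoms, then the atoms on which denials depend, and finally the remaining strongly connected components.

**Lemma 3.** From $P$ one can compute in polynomial time a set $D$ of determined atoms and a program $P'$ on the undetermined atoms with the following properties. The graph $G(P')$ is a subgraph of $G(P)$, and the founded models of $P$ are exactly the sets $D\cup M'$ with $M'$ a founded model of $P'$.

**Proof.** The set $\Delta$ of determined atoms is closed. The rules with a head atom in $\Delta$ form a normal stratified program. Let $D$ be its unique stable model. For every founded model $M$ of $P$, the set $M\cap\Delta$ is a founded model of this program, so it equals $D$. Moreover, $\Gamma_P(M)\cap\Delta=D$ whenever $M\cap\Delta=D$.

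To obtain $P'$, discard these rules and all rules with a body literal over $\Delta$ which is false in $D$. Erase the literals over $\Delta$ from the remaining rules. (This may produce an empty denial, which no set satisfies.) If $M\cap\Delta=D$, then $M$ is a model of $P$ iff $M\setminus\Delta$ is a model of $P'$, and $\Gamma_P(M)=D\cup\Gamma_{P'}(M\setminus\Delta)$. □

**Lemma 4.** Suppose that $G(P)$ avoids C2 and that no atom is both lowered and raised. Let $U$ be the set of atoms with a walk to $\bot$. In polynomial time one can either establish that $P$ has no founded model, or compute a model $M_0\subseteq U$ of $P_U$ with $M_0\subseteq\Gamma_P(M_0)$. If $G(P)$ also avoids C4 and C5, then $M_0$ can be chosen to be a minimal model of $P_U$.

**Proof.** Let $A$ be the set of lowered atoms and $B=U\setminus A$. Call $r$ an *$A$-rule* if $H(r)\subseteq A$; this includes the denials. An $A$-rule has at most one head atom, since C2 is absent. Its positive body lies in $A$. Its negated atoms are raised and therefore lie in $B$.

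If a head atom of $r$ has an odd walk to $\bot$, then $B^-(r)\subseteq A$ and every atom of $B^+(r)$ has an odd walk to $\bot$. All atoms of $B$ have such walks. Hence $\Gamma_P(M)\cap B$ depends only on $M\cap A$.

For $X\subseteq A$ put $g(X)=\Gamma_P(X)\cap B$. For $Y\subseteq B$ let $f(Y)$ be the least model of the reduct by $Y$ of the $A$-rules other than denials. Both maps are antitone. From now on, let $X$ be the least fixpoint of $f\circ g$ and let $Y=g(X)$.

For a founded model $M$ of $P$ we have $M\cap B\subseteq g(M\cap A)$, and so
$$f(g(M\cap A))\subseteq f(M\cap B)\subseteq M\cap A.$$
It follows that $X\subseteq M\cap A$ and $M\cap B\subseteq Y$. A denial violated by $X\cup Y$ is therefore violated by $M$. If there is such a denial, $P$ has no founded model.

Otherwise $X\cup Y$ satisfies all $A$-rules. From $X=f(Y)$ and $Y=g(X)$ we get $X\cup Y\subseteq\Gamma_P(X\cup Y)$. Any other rule of $P_U$ has a head atom in $B$. If its body is true in $X\cup Y$, that atom belongs to $\Gamma_P(X\cup Y)\cap B=Y$. Thus $X\cup Y$ is a model of $P_U$. Since $\Gamma_P$ is antitone, any model of $P_U$ contained in $X\cup Y$ can serve as $M_0$.

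It remains to minimize. Let $Z$ consist of $X$ and the atoms of $Y$ which are not loose. Every model $N\subseteq X\cup Y$ of $P_U$ satisfies $N\cap A\supseteq f(N\cap B)\supseteq f(Y)=X$. By Lemma 2 it therefore contains $Z$. In $P_U[X\cup Y,Z]$,

- an $A$-rule yields, if anything, a rule with empty body whose head atoms are loose and raised;
- any other rule $r$ yields, if anything, a rule with head in $H(r)$ and body in $B^+(r)$, because $B^-(r)\subseteq A$.

Every cycle of this program is thus a positive cycle of $G(P)$. A head cycle would give C5 for a rule of the first kind and C4 for a rule of the second kind. So Lemma 1 applies. □

Call an atom *exposed* if a positive walk leads from it to an atom which lies on a positive cycle and has an outgoing negative edge.

**Lemma 5.** Let $Q$ be a head-cycle-free program without denials. Suppose that its atoms are partitioned into sides $A$ and $B$, with positive edges within sides and negative edges between them. Suppose also that no $\vee$-edge joins two exposed atoms of $B$. Then $Q$ has a minimal founded model, and one can be computed in polynomial time.

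**Proof.** A rule $r$ whose head meets both sides has an empty body, since a body atom would send edges of the same sign to both sides. Replace each such rule by the rule with head $H(r)\cap B$ and negated atoms $H(r)\cap A$. The resulting program $Q'$ has the same models as $Q$, and $\Gamma_{Q'}(M)\subseteq\Gamma_Q(M)$ for all $M$. It therefore suffices to treat $Q'$.

Each rule of $Q'$ has its head and positive body on one side and its negated atoms on the other. Call it an $A$-rule or a $B$-rule according to its head, and let $R$ be the set of $A$-rules.

Let $L$ be the set of atoms of $B$ exposed in $G(Q)$. In every $B$-rule select one head atom, outside $L$ if possible. If the selected atom lies in $L$, then it is the only head atom, and the positive body lies in $L$. For $X\subseteq A$, let $g(X)$ be the least model of the reduct by $X$ of the $B$-rules with their heads cut down to the selected atoms. The map $g$ is antitone.

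Put $X_0=A$, and use Lemma 1 with $Z=\emptyset$ to choose a minimal model $X_{k+1}\subseteq X_k$ of $R/g(X_k)$. This requires $X_k$ to be a model of $R/g(X_k)$. That holds for $k=0$, and it is preserved because $R/g(X_{k+1})\subseteq R/g(X_k)$. After at most $|A|+1$ rounds we obtain $X$ and $Y=g(X)$ such that $X$ is a minimal model of $R/Y$.

The set $X\cup Y$ is a model of $Q'$. It is founded: $X$ is a minimal model of a positive part of the reduct, and $Y$ is derived by the selected rules.

Let $N\subseteq X\cup Y$ be a model of $Q'$. Then $N\cap A$ satisfies $R/(N\cap B)\supseteq R/Y$, so $N\cap A=X$. The atoms of $Y\cap L$ are derived by rules of $Q'/X$ with a single head atom and a body in $L$. These rules hold in $N$. Hence $N$ contains $Z=X\cup(Y\cap L)$.

In $Q'[X\cup Y,Z]$, a $B$-rule yields, if anything, a rule whose head and body lie in the head and positive body of a rule of $Q$. An $A$-rule yields, if anything, a rule with empty body. Its head atoms lie in $B\setminus L$ and have outgoing negative edges in $G(Q)$, so they lie on no positive cycle. Thus $Q'[X\cup Y,Z]$ is head-cycle-free. Lemma 1 gives a minimal model inside $X\cup Y$, and it is founded by Fact 1. □

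**Theorem 2.** Search is solvable in polynomial time on the programs $P$ such that $G(P)$ avoids C1–C6. Existence is solvable in polynomial time on those such that $G(P)$ avoids C1–C3.

**Proof.** Consider Search. Since C3 is absent, Lemma 3 and Fact 1 allow us to assume that no atom is both lowered and raised. Apply Lemma 4, and suppose that it returns $M_0$.

List the strongly connected components of $G(P)$ outside $U\cup\{\bot\}$ as $E_1,\dots,E_m$, so that every set $U_k=U\cup E_1\cup\dots\cup E_k$ is closed. Given $M_{k-1}\subseteq U_{k-1}$, form $Q_k$ from $P_{U_k}\setminus P_{U_{k-1}}$ as follows. Discard the rules with a head atom in $M_{k-1}$, and those with a body literal over $U_{k-1}$ false in $M_{k-1}$. Erase the atoms of $U_{k-1}$ from the others. All denials belong to $P_U$ and $U_{k-1}$ is closed, so every rule of $Q_k$ keeps a head atom.

Since C1 is absent, all walks from a fixed vertex of $E_k$ to a given vertex of $E_k$ have the same parity. This splits $E_k$ into two sides, with positive edges within sides and negative edges between them. If $d$ is exposed in $G(Q_k)$, then $d\Rightarrow d'$ holds in $G(P)$ for every $d'$ on the other side, because $E_k$ is strongly connected. If both sides contained a $\vee$-edge with exposed endpoints, we would therefore have C6. So Lemma 5 applies and gives $N_k\in\mathcal{MF}(Q_k)$. Put $M_k=M_{k-1}\cup N_k$, and let $M=M_m$.

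By construction $M$ is a model of $P$. If $N\subseteq M$ is a model, then $N\cap U_k=M_k$ by induction on $k$, using the minimality of $M_0$ and of each $N_k$. So $M$ is minimal.

We have $M_0\subseteq\Gamma_P(M)$ because $U$ is closed. Suppose that $M_{k-1}\subseteq\Gamma_P(M)$. The positive body atoms erased in forming $Q_k$ then lie in $\Gamma_P(M)$, and the erased negated atoms lie outside $M$. Hence $N_k\subseteq\Gamma_{Q_k}(N_k)\subseteq\Gamma_P(M)$. By induction, $M$ is founded.

For Existence, omit the minimization in Lemma 4 and keep only one head atom in each rule of $Q_k$. No $\vee$-edge remains, so Lemma 5 applies, and it gives a founded model of the original $Q_k$. The same construction then produces a founded model of $P$, which suffices by Fact 1. □

**Theorem 3.** Checking is in P, and Brave reasoning is in NP, on the programs $P$ such that $G(P)$ avoids C4 and C7.

**Proof.** First verify that the given set $M$ is a founded model. Let $Z$ consist of its atoms which are not loose. By Lemma 2, every model contained in $M$ contains $Z$.

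All atoms of $P[M,Z]$ are loose, and each of its directed edges is a positive edge or a turn of $G(P)$. Suppose that two atoms of one of its heads lie on a common cycle. If some atom of that cycle has an outgoing negative edge in $G(P)$, we have C7. Otherwise the cycle uses no turn and both atoms come from a head of $P$, so we have C4.

Thus Lemma 1 computes a minimal model inside $M$, and we compare it with $M$. For Brave reasoning, guess $M$ and check it. □

## 5 Complexity

We now show that each of C1–C7 causes hardness wherever it occurs. The reductions transmit truth values along walks of $G$.

**Definition 5.** Let $v_0,\dots,v_k$ be a walk with $k\ge1$. Let $I=\{c_1,\dots,c_m\}$ be a nonempty set of atoms of sort $v_0$, and let $t$ be an atom of sort $v_k$. The *wire* from $I$ to $t$ has new *inner* atoms $a_j$ of sort $v_j$ for $0<j<k$. Put $a_k=t$. The first step of the wire consists of

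- $a_1\leftarrow c_1,\dots,c_m$, if the first edge is positive;
- $a_1\leftarrow\neg c_1,\dots,\neg c_m$, if the first edge is negative and the walk is odd, in which case the wire is called *inverting*;
- the $m$ rules $a_1\leftarrow\neg c_i$, if the first edge is negative and the walk is even.

For $j\ge2$, step $j$ is $a_j\leftarrow a_{j-1}$ or $a_j\leftarrow\neg a_{j-1}$, according to the sign of the $j$th edge. If $v_k=\bot$, we write $t=\bot$ and the last rule is a denial.

The wire *fires* in $M$ if the body of its last rule is true. The set $M$ is *exact* on the wire if each inner atom is true precisely when one of its rules has a true body. □

Any truth values of the inputs have a unique exact extension. In it, an even wire fires iff $I\subseteq M$, and an inverting wire fires iff $I\cap M=\emptyset$. A wire with a single input copies or negates it.

**Lemma 6.** Let $P$ contain a wire whose inner atoms occur in no other rule.

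(a) Suppose that $M$ is exact on the wire, and that the first edge is negative or $I\cap M\subseteq\Gamma_P(M)$. Then the true inner atoms lie in $\Gamma_P(M)$. So does $t$, if $t\ne\bot$ and the wire fires.

(b) A founded model $M$ is exact on the wire if the first edge is negative or $I\subseteq M$. In the former case, $M$ and $\Gamma_P(M)$ agree on the inner atoms.

**Proof.** Part (a) follows by induction along the wire.

For (b), consider an inner atom $a$ whose rule bodies are purely negative, or consist of one atom on which $M$ and $\Gamma_P(M)$ agree. Then $a\in\Gamma_P(M)$ iff one of these bodies is true in $M$. Since $M$ is a founded model, this holds iff $a\in M$. By induction, both claims hold for all inner atoms after the first negative edge. If $I\subseteq M$, the earlier inner atoms are true because $M$ is a model, so they are exact too. □

**Theorem 4.** Existence for $G$-programs is NP-complete if $G$ contains C1, C2 or C3, and is in P otherwise.

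**Proof.** By Theorem 2 and Fact 1, it suffices to prove that the existence of a founded model is NP-hard in each of the three cases.

*C1.* Stable model existence is NP-hard for programs with rules of the form $a\leftarrow\neg c$ (Marek and Truszczyński 1991). Rotate the odd cycle so that it starts with a negative edge, and replace every such rule by an inverting wire from $c$ to $a$ along it. By Lemma 6(b), an original atom $a$ belongs to a founded model iff some wire into $a$ fires. This happens iff $c$ is false for some original rule $a\leftarrow\neg c$. So founded models restrict to stable models of the original program. Conversely, the exact extension of a stable model is a founded model, by Lemma 6(a).

For the other two cases we reduce from satisfiability of formulas in which each clause has at most three literals, all positive or all negative. This problem is NP-complete (Gold 1978).

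*C2.* For each variable $z$ take a rule $z\vee z'\leftarrow$ on the given $\vee$-edge. For each negative clause, add an even wire from its unprimed atoms to $\bot$. For each positive clause, add an even wire from its primed atoms to $\bot$. By Lemma 6(b), a founded model omits an input of every wire, so its unprimed atoms satisfy the formula. Conversely, given a satisfying assignment, choose $z$ or $z'$ accordingly and extend exactly. The result is a founded model.

*C3.* Let $v$ be the given vertex. For each variable $z$ we build a subprogram with an atom $z$ of sort $v$, using a new atom $a$.

- If $v$ is reachable from a $\vee$-edge, take a rule $a\vee a'\leftarrow$ on that edge.
- Otherwise $v$ is reachable from a cycle, which we rotate to start with a negative edge. Take a wire from $a$ to $a$ going twice around this cycle.

Add a wire from $a$ to $z$, or identify the two atoms if the walk to $v$ has length zero. By Lemma 6(a), both truth values of $a$, and hence both truth values of $z$, occur in founded models of the subprogram.

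For each negative clause add an even wire from its atoms to $\bot$, and for each positive clause add an inverting wire from its atoms to $\bot$. By Lemma 6(b), every founded model satisfies the formula. By Lemma 6(a), every satisfying assignment extends to a founded model. □

The remaining reductions place the construction of Eiter and Gottlob (1995) on a positive cycle. Let $\varphi$ be a 3CNF formula whose variables are partitioned into $V_\exists$ and $V_\forall$. Deciding $\exists V_\exists\,\forall V_\forall\,\neg\varphi$ is $\Sigma_2^P$-complete (Stockmeyer 1977).

Given a positive cycle at a vertex $c$, the *core* of $\varphi$ has an atom $w$ and an atom $[\ell]$ for each literal $\ell$, all of sort $c$. It has the following wires along the cycle:

- from $w$ to $[\ell]$, for each literal $\ell$ over $V_\forall$;
- from $\{[\bar\ell]:\ell\in\gamma\}$ to $w$, for each clause $\gamma$.

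Let $K$ be the set of all its atoms, including the inner ones. A subset of $K$ is *complete* if it contains $[z]$ or $[\bar z]$ for every variable $z$. It is *admissible* if it is complete and satisfies the wires. We identify a truth assignment with the set of atoms of its true literals.

**Lemma 7.** (a) Some minimal admissible set contains $w$ iff $\exists V_\exists\,\forall V_\forall\,\neg\varphi$ holds.

(b) Let $V_\exists=\emptyset$. Then every model of the core containing $w$ includes $K$, and an admissible set without $w$ exists iff $\varphi$ is satisfiable.

**Proof.** The least model of the wires containing a satisfying assignment is admissible and omits $w$. Conversely, every assignment contained in an admissible set without $w$ satisfies $\varphi$. If $V_\exists=\emptyset$, the wires derive all of $K$ from $w$. This proves (b).

Suppose that an assignment $\alpha$ to $V_\exists$ has no satisfying extension. The least model of the wires containing $\alpha\cup\{w\}$ is admissible, and all its admissible subsets contain $w$. Conversely, let a minimal admissible set contain $w$. It contains some assignment $\alpha$ to $V_\exists$ and all literals over $V_\forall$. A satisfying extension of $\alpha$ would generate a smaller admissible set, so there is none. □

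A *module* with input $s$ and output $t$ consists of a core with $V_\exists=\emptyset$, a positive wire from $s$ to $w$, and, for each variable $z$, an inverting *output wire* from $\{[z],[\bar z]\}$ to $t$. The wire from $s$ can always be given nonzero length by going once around the cycle.

**Lemma 8.** Let $P$ contain a module whose atoms other than $s$ and $t$ occur in no other rule, and let $M\in\mathcal{MF}(P)$.

(a) Some output wire fires iff $M\cap K$ is not complete.

(b) If $s\in M$, then no output wire fires.

(c) If $s\notin M$ and $M\cap K$ is complete, then $w\in M$ iff $\varphi$ is unsatisfiable.

**Proof.** Part (a) follows from Lemma 6(b). If $s\in M$, then $w\in M$ and so $K\subseteq M$, which gives (b).

In (c), the set $M\cap K$ is admissible, so it contains $w$ if $\varphi$ is unsatisfiable. Suppose that $\varphi$ is satisfiable and $w\in M$. Then $K\subseteq M$. Replace $K$ by an admissible set without $w$, and delete the inner atoms of the wire from $s$. That wire is satisfied because $s\notin M$. The first rules of the output wires still have false bodies, and no other rule outside the core is affected. We obtain a smaller model, a contradiction. □

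**Theorem 5.** Search for $G$-programs is NP-hard if $G$ contains one of C1–C6, and is solvable in polynomial time otherwise.

**Proof.** By Theorems 2 and 4, only C4, C5 and C6 remain. Let $\varphi$ be a 3CNF formula, and put $V_\exists=\emptyset$.

*C4.* Let a positive cycle pass through the endpoints $u,v$ of a $\vee$-edge. Build the core at $u$. For each variable $z$ add an atom $q_z$ of sort $v$, positive wires from $[\bar z]$ to $q_z$ and back, and the rule $[z]\vee q_z\leftarrow$. In every model, the new atoms for $z$ have the same value as $[\bar z]$. So models correspond to admissible sets, and the correspondence preserves inclusion in both directions. The program is positive, so its minimal models are founded. By Lemma 7(b), any one of them contains $w$ iff $\varphi$ is unsatisfiable.

*C5.* Build a module whose core is at the given vertex. Since this vertex is raised, the output can be $\bot$. Since it is loose, the sort of the input $s$ can be an endpoint of a $\vee$-edge. Add $s\vee s'\leftarrow$ and $s'\leftarrow$.

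A founded model exists: make $s$, $s'$, the input wire and $K$ true, and extend exactly to the output wires. Let $M$ be any minimal founded model. Then $s\notin M$, because $M\setminus\{s\}$ is a model. No output wire fires, since each ends in a denial. By Lemma 8, $w\in M$ iff $\varphi$ is unsatisfiable.

*C6.* Take atoms $s_i$ of sort $d_i$, with indices modulo 4, and the rules $s_0\vee s_2\leftarrow$ and $s_1\vee s_3\leftarrow$. The relation $d_i\Rightarrow d_{i+1}$ supplies the walks for a module with input $s_i$ and output $s_{i+1}$. Denote its core by $K_i$ and its copy of $w$ by $w_i$. A founded model exists: make all $s_i$, all input wires and all cores true, and extend exactly.

Let $M$ be any minimal founded model. We claim that, for some $i$, we have $s_i\notin M$ and $M\cap K_i$ is complete.

Suppose not. By Lemma 8(a), $M$ then contains $s_i$ or $s_{i+1}$ for every $i$. It also contains $s_i$ or $s_{i+2}$. So it omits at most one of the four atoms, and there is an $i$ with $s_{i-1},s_i,s_{i+2}\in M$. By Lemma 8(b), no wire into $s_i$ fires. The disjunction containing $s_i$ is satisfied by $s_{i+2}$. The only other occurrence of $s_i$ is in a positive body. Hence $M\setminus\{s_i\}$ is a model, which contradicts minimality and proves the claim.

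If $\varphi$ is satisfiable, the claim and Lemma 8(c) give an $i$ such that $M\cap K_i$ is complete and omits $w_i$. If $\varphi$ is unsatisfiable, Lemma 7(b) shows that there is no such $i$. Thus satisfiability can be read from $M$. □

**Theorem 6.** If $G$ contains C4 or C7, then Checking for $G$-programs is coNP-complete and Brave reasoning is $\Sigma_2^P$-complete. Otherwise they are in P and in NP, respectively.

**Proof.** Theorem 3 gives the second statement. For C4, use the program in the proof of Theorem 5, now with arbitrary $V_\exists$. Lemma 7(a) gives the hardness of Brave reasoning for $w$. When $V_\exists=\emptyset$, the set of all atoms is minimal founded iff $\varphi$ is unsatisfiable.

For C7, let $c=v_0,\dots,v_k=c$ be the given sequence, where $c$ has a negative edge to $h_0$. Build the core as though every step were a positive edge, and then modify it as follows.

1. For each step $j$ which is a turn through a vertex $h_j$, take one new atom $e_j$ of sort $h_j$. In every wire, replace the rule $a\leftarrow\mathit{Body}$ of step $j$ by $e_j\leftarrow\mathit{Body},\neg a$.
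2. Take a new atom $e_0$ of sort $h_0$, and add $e_0\leftarrow\neg[z],\neg[\bar z]$ for every variable $z$.
3. For each $b\in K$, add $s_b\vee s'_b\leftarrow$, the fact $s'_b\leftarrow$, and a positive wire from $s_b$ to $b$. This is possible because the sort of $b$ is loose. If the walk has length zero, take $s_b=b$.

When $h_j=\bot$, the atom $e_j$ is omitted and its rules are denials. The result is a $G$-program $P$. Let $T$ be the set of atoms $s'_b$. By item 3, $K\cup T\subseteq\Gamma_P(M)$ for every $M$. The models contained in $K\cup T$ are exactly the sets $S\cup T$ with $S$ admissible, and they are founded.

Let $M$ be a minimal model containing $w$. We show that $M\subseteq K\cup T$.

- The atoms added in item 3 outside $T$ can be deleted together from any model, so $M$ contains none of them.
- If $e_0\in M$, then $M\setminus K$ is a model, because every rule of a core wire has a positive body atom in $K$.
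- If $e_j\in M$ with $j\ge1$, delete $w$ and the inner atoms $a_j,\dots,a_{k-1}$ of every clause wire. In these wires, step $j$ is satisfied by $e_j$ and later steps have false bodies. The first steps of the wires leaving $w$ have false bodies too. We obtain a smaller model.

The last two cases contradict minimality. So the minimal founded models containing $w$ are the sets $S\cup T$ with $S$ minimal admissible and $w\in S$. Lemma 7(a) gives the hardness of Brave reasoning. When $V_\exists=\emptyset$, the set $K\cup T$ is minimal founded iff $\varphi$ is unsatisfiable. □

We can now settle the conjecture for its proposed syntactic class.

**Corollary 1.** Every program without denials and odd cycles has a minimal founded model. On such programs, Search is NP-hard even if they are head-cycle-free and have only two disjunctive rules. Brave reasoning is $\Sigma_2^P$-complete even if they have no cycle at all.

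**Proof.** Without denials, the construction for Existence in Theorem 2 cannot fail. The programs of Example 3 are those of case C6 in Theorem 5, with all cycles of the cores and all wires of length one.

For the last claim, take the graph with a $\vee$-edge $\{c,t\}$ and with both a positive and a negative edge from $c$ to a third vertex $h\neq\bot$. It has no cycle, and the turn from $c$ to itself gives C7. □

The last graph avoids C1–C6. For its programs, one minimal founded model can be found in polynomial time, although checking a given one is coNP-complete.

**Remark.** Definition 1 allows derivations to pass through atoms outside $M$. Furfaro et al. also give a reformulation which first deletes the head atoms outside $M$. That condition is stricter: it rejects the minimal founded model $\{a,c\}$ of the program $a\vee b\leftarrow$, $\ c\leftarrow b$, $\ \leftarrow\neg c$. Our classification concerns Definition 1.

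The hardness of Search without head cycles, odd cycles or denials holds under both readings. Add to Example 3 a new fact $t\leftarrow$ and a rule $t\vee b\leftarrow$ for every atom $b$. All minimal models become founded in both senses. The argument for C6 then uses only minimality, since the wires of that example have no inner atoms.

Call a class of programs *structural* if, together with $P$, it contains every $G(P)$-program. The normal, positive, stratified, head-cycle-free and odd-cycle-free programs form structural classes.

**Corollary 2.** Unless P = NP, the programs whose graph avoids C1–C6 form the largest structural class on which Search is solvable in polynomial time.

**Proof.** The class is structural, and it is tractable by Theorem 2. A structural class containing any other program $P$ contains all $G(P)$-programs, so Theorem 5 applies. □

For a disjunctive datalog program, define the *predicate graph* as in Definition 2 on its derived predicates and $\bot$. A predicate occurring twice in one head receives a $\vee$-loop.

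**Corollary 3.** The upper bounds of Theorems 4–6 for $G$ hold for the data complexity of every datalog program with predicate graph $G$. The lower bounds hold for some fixed datalog program with predicate graph $G$.

**Proof.** Base predicates add vertices with no incoming edge and no $\vee$-edge. These create no configuration, so the upper bounds apply after grounding.

Our reductions use rules with at most two head atoms and four body literals. For fixed $G$, such rules have finitely many patterns of sorts and signs. Take a unary predicate for each sort. For each pattern allowed by $G$, take one rule with distinct variables, guarded by its own base predicate. Any of our ground programs can be listed in the base relations. Evaluating the base atoms, as in Lemma 3, gives back that program up to renaming. □

Example 1 gives a graph on which minimal founded models are easy to find and stable models are hard to find. The opposite also happens.

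**Example 4.** Let $G$ have a $\vee$-edge $\{d,d'\}$, positive edges from $d$ to $c$ and from $c$ to $c$, and a negative edge from $c$ to $\bot$. It contains C5, so Search is NP-hard.

Stable models of $G$-programs are easy to find. Take all facts, together with the atom of sort $d$ from each disjunction whose other atom is not a fact. Close this set under the rules with heads of sort $c$. The result is a minimal model of the rules other than denials, and it contains the atoms of sort $c$ of every such minimal model. Denials contain only negated atoms of sort $c$. Hence the result is stable if any stable model exists. □

## 6 Conclusion

For classes of finite ground programs given by a dependency graph, we have classified the complexity of finding a minimal founded model, of deciding whether one exists, and of checking one. Odd cycles and head cycles do not account for all the hardness, even without constraints. Two disjunctions placed across an even cycle can force every minimal founded model to solve a satisfiability problem. For programs without constraints, this configuration is the only further obstacle to finding a model.

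Two refinements remain open. Where Brave reasoning is in NP, we have not separated the polynomial cases from the NP-complete ones. Dependency graphs also ignore the lengths of rules, and it would be useful to combine our classification with restrictions on arity such as those of Truszczyński (2011).

## References

Angiulli, F., Ben-Eliyahu-Zohary, R., Fassetti, F., and Palopoli, L. 2014. On the tractability of minimal model computation for some CNF theories. *Artificial Intelligence* 210. arXiv:1310.8120.

Ben-Eliyahu, R. and Dechter, R. 1994. Propositional semantics for disjunctive logic programs. *Annals of Mathematics and Artificial Intelligence* 12.

Ben-Eliyahu-Zohary, R. and Palopoli, L. 1997. Reasoning with minimal models: Efficient algorithms and applications. *Artificial Intelligence* 96.

Dung, P. M. 1992. On the relations between stable and well-founded semantics of logic programs. *Theoretical Computer Science* 105.

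Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence* 15.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science* 1.

Furfaro, F., Greco, G., and Greco, S. 2004. Minimal founded semantics for disjunctive logic programs and deductive databases. *Theory and Practice of Logic Programming* 4. arXiv:cs/0312028.

Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Generation Computing* 9.

Gold, E. M. 1978. Complexity of automaton identification from given data. *Information and Control* 37.

Khamsi, M. A. and Misane, D. 1997. Disjunctive signed logic programs. *Fundamenta Informaticae* 32.

Kunen, K. 1989. Signed data dependencies in logic programs. *Journal of Logic Programming* 7.

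Marek, W. and Truszczyński, M. 1991. Autoepistemic logic. *Journal of the ACM* 38.

Papadimitriou, C. H. and Yannakakis, M. 1997. Tie-breaking semantics and structural totality. *Journal of Computer and System Sciences* 54.

Sakama, C. and Inoue, K. 1994. An alternative approach to the semantics of disjunctive logic programs and deductive databases. *Journal of Automated Reasoning* 13.

Shen, Y.-D. and Eiter, T. 2019. Determining inference semantics for disjunctive logic programs. *Artificial Intelligence* 277.

Stockmeyer, L. J. 1977. The polynomial-time hierarchy. *Theoretical Computer Science* 3.

Truszczyński, M. 2011. Trichotomy and dichotomy results on the complexity of reasoning with disjunctive logic programs. *Theory and Practice of Logic Programming* 11. arXiv:1007.2816.

Turner, H. 1994. Signed logic programs. In *Proceedings of the International Logic Programming Symposium*. MIT Press.
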